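# Comparing Inductive and Coinductive Types up to Continuous Isomorphism

Claude

*Autonomous unpublished manuscript*

## Abstract

Paulson's theory of trees in higher-order logic builds data types from sums, products, and least and greatest fixedpoints. Its take-lemma makes each type a topological space. This paper asks when two closed types are isomorphic by continuous maps. The problem is $\Sigma^0_2$-hard, so neither isomorphism nor non-isomorphism has a sound and complete effective proof system. Finite lists, terminated lazy lists and bit streams suffice to show this. Isomorphism by the programs of a total language with recursion and corecursion is $\Sigma^0_2$-complete.

The problem is decidable for types that meet two conditions: their finite values are dense, and no inductive recursion passes through a coinductive type. Two such types are computably isomorphic whenever they are continuously isomorphic. The class contains every type built from the unit type by sums, products, finite lists and lazy lists.

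**Key words.** type isomorphism, coinduction, corecursion, lazy lists, decidability

# 1 Introduction

A data structure usually has several representations. If they are isomorphic, then programs and theorems can be moved from one to another. Isomorphism has been studied for many typed $\lambda$-calculi [3], and for recursive types whose only operations are folding and unfolding [6].

Paulson [14] constructs inductive and coinductive types as subsets of a single space of trees. Finite lists and lazy lists are the least and greatest solutions of one equation, and either may take part in further definitions. When do two such definitions describe the same data?

A bijection in higher-order logic (HOL) compares only cardinalities. But the theory suggests something finer. By its take-lemma, a tree is determined by its finite truncations. A lazy program produces each truncation of its output from some truncation of its input. We should therefore ask for a bijection that is continuous in both directions.

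Related questions have positive answers. Head [8] decided homeomorphism of closed regular sets of infinite words. Murlak [12] decided continuous reducibility between deterministic regular sets of infinite trees, a class that contains the types considered here. Homeomorphism of these types does not seem to have been investigated.

It turns out to be undecidable. Continuous isomorphism and computable isomorphism are both $\Sigma^0_2$-hard, even for closed types built from sums, products, finite lists, terminated lazy lists and bit streams. For isomorphisms written in a total language with recursion and corecursion, this bound is exact (Theorem 6).

The proof needs a type that has no finite values. Suppose instead that the finite values are dense, and that no inductive recursion passes through a coinductive type. Then continuous isomorphism is decidable and coincides with computable isomorphism (Theorem 16). This covers every closed combination of Paulson's operators $\oplus$, $\otimes$, `List` and `LList` over the unit type. Such spaces need not be compact, and they can have infinitely many kinds of point.

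§2 defines types and their isomorphisms. §3 proves that a counting problem about finite lists is undecidable. §4 constructs closed types whose occurrences every homeomorphism must count correctly, and §5 combines the two. §6 derives a coinduction principle for isomorphism, which §7 turns into a decision procedure. §8 concludes and discusses related work.

# 2 Types as spaces

We need little of the theory of trees [14]. A tree is a set of labelled nodes, each at a finite depth. The product $A\otimes B$ and the disjoint sum $A\oplus B$ of two sets of trees are again sets of trees. The truncation $\mathtt{ntrunc}\;k\;M$ consists of the nodes of $M$ whose depth is less than $k$.

## 2.1 Type expressions

Type expressions have the syntax

$$\tau ::= 1 \mid Z \mid \tau\oplus\tau \mid \tau\otimes\tau \mid \mu Z.\,\tau \mid \nu Z.\,\tau .$$

Here $1$ is $\{\mathtt{Numb}\;0\}$, while $\mu Z.\,\tau$ and $\nu Z.\,\tau$ stand for $\mathtt{lfp}(\lambda Z.\,\tau)$ and $\mathtt{gfp}(\lambda Z.\,\tau)$. The body of each binder must be a sum, as in a data type declaration. A *type* is a closed expression, and its elements are its *values*. For example:

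$$\begin{aligned}
\mathtt{List}\;A &\equiv \mu Z.\;1\oplus(A\otimes Z) & \mathtt{Nat}&\equiv\mathtt{List}\;1\\
\mathtt{LList}\;A &\equiv \nu Z.\;1\oplus(A\otimes Z) & \mathtt{Conat}&\equiv\mathtt{LList}\;1\\
\mathtt{TList}\;B\;A &\equiv \nu Z.\;A\oplus(B\otimes Z) & \mathtt{Bits}&\equiv\nu Z.\;Z\oplus Z
\end{aligned}$$

A value of $\mathtt{TList}\;B\;A$ is a *terminated lazy list*. Its entries come from $B$, and if it ends then it ends with an element of $A$.

## 2.2 Runs

A type determines a finite graph. Its *states* are the occurrences of $1$, of sums and of products. A binder is identified with its body, and a variable with its binder. Each sum or product has a left edge and a right edge.

A *run* is a finite or infinite tree of states. A $1$-node is a leaf, and a product node has both successors as children. A sum node chooses one of its edges and has one child. The values of the type correspond to the runs from its top state that satisfy the usual parity condition [1, 18]: on each infinite branch, the outermost binder visited infinitely often is a $\nu$. We identify a value with its run. It is decidable whether a finite initial part of a run extends to a value, since this amounts to solving a finite parity game.

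Call a type *Büchi* if no subexpression $\nu Z.\,\tau$ has a free variable that is bound by $\mu$. For such a type, a run is a value just if every infinite branch visits $\nu$-binders infinitely often. To see this, take a $\nu$-binder that is outermost among the $\nu$-binders visited infinitely often. The branch can leave its subexpression only by visiting a $\nu$-binder further out, so it eventually stays inside.

## 2.3 Notions of isomorphism

The basic neighbourhoods of a value $M$ are the sets

$$\{N \mid \mathtt{ntrunc}\;k\;N=\mathtt{ntrunc}\;k\;M\}.$$

Fixing finite initial parts of runs gives the same topology. Call a type *normed* if its finite values are dense.

Two types are *continuously isomorphic*, written $\sigma\cong\tau$, if they are homeomorphic. A map $f$ is *computable* if some program computes the truncations of $f\,M$, given access to those of $M$. Such a map is continuous. Two types are *computably isomorphic* if there is a bijection that is computable in both directions.

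A *total language* is a recursively enumerable set $L$ of triples $(\sigma,\tau,\pi)$, where $\pi$ is a program computing a map from $\sigma$ to $\tau$. We require $L$ to have programs for the maps definable in the simply typed $\lambda$-calculus using constructors, case analysis, structural recursion on finite lists and corecursion on terminated lazy lists. The programs provably total in HOL are an example. An *$L$-isomorphism* is a bijection that has programs in $L$ for both directions.

## 2.4 Presburger arithmetic

Below, a set of vectors is *definable* if it is first-order definable in $(\mathbb N,+)$. We use three classical facts.

- **(P1)** Truth in $(\mathbb N,+)$ is decidable. The definable sets are effectively the semilinear sets [7]. They effectively include the commutative images of context-free languages [13], and are effectively closed under forming the generated submonoid.
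- **(P2)** A definable subset of $\mathbb N^d$ is a finite disjoint union of sets $c+\mathbb Nv_1+\cdots+\mathbb Nv_r$, where $c,v_i\in\mathbb N^d$ and the $v_i$ are linearly independent [4]. By (P1), such a decomposition can be found by search.
- **(P3)** Every congruence on the monoid $\mathbb N^d$ is definable [4].

# 3 Counting finite lists

The source of undecidability is a question about finite data alone.

## 3.1 List expressions

A *list expression* $P$ is built from $1$ and parameters $Z_1,\ldots,Z_d$ by $\oplus$, $\otimes$ and `List`. A *shape* of $P$ is a value in which the entries from the parameters have been left as holes. Its *weight* is the vector $n\in\mathbb N^d$ that counts the holes for each parameter. We allow $\mathtt{List}\;A$ only if $A$ has no shape of weight zero.

Then $P$ has a finite number $p(n)$ of shapes of weight $n$, and they can be listed primitive recursively. We say that $P$ *counts* $p$. The generating functions of list expressions are the non-zero $\mathbb N$-rational series in commuting variables.

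For example, $\mathtt{List}\;Z_1$ counts the constant $1$. The expression $\mathtt{List}(Z_1\oplus Z_1)$ counts $2^{n_1}$, and $\mathtt{List}(Z_1\oplus Z_2)$ counts $\binom{n_1+n_2}{n_1}$.

## 3.2 Comparison up to a constant factor

Write $p=O(u)$ if there is an $l\in\mathbb N$ such that $p(n)\le l\,u(n)$ for all $n$. This relation ignores constant factors, so it cannot test an equation $xy=z$ directly. But it can compare $(K^y)^x$ with $K^z$ for a large $K$.

**Proposition 1** Given list expressions that count $p$ and $u$, it is $\Sigma^0_2$-hard to decide whether $p=O(u)$.

**Proof** Finiteness of the $e$th recursively enumerable set $W_e$ is $\Sigma^0_2$-complete [19]. By the Davis–Putnam–Robinson–Matiyasevich theorem [11], we can compute from $e$ a system of equations in unknowns $x_0,\ldots,x_k\in\mathbb N$ such that $W_e$ is the set of values taken by $x_0$ in solutions. Each equation may be assumed to have the form $x=1$, $x+y=z$ or $xy=z$.

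*Approximate powers.* For $K\ge1$ put $\langle K,x\rangle\equiv\binom{K-1+x}{x}$. Then $\langle K,1\rangle=K$ and

$$K^x/x!\;\le\;\langle K,x\rangle\;\le\;K^x. \tag{1}$$

Introduce further unknowns $s,a,b,K$, and one unknown $M$ for each multiplication $xy=z$. Let $S$ be the set of assignments in which the linear equations of the system hold, the new unknowns are positive, and $x_i\le s$ for all $i$. This set is definable. On $S$, consider the ratios

$$x_0+1,\qquad \frac{a}{s^2},\qquad \frac{b}{5as},\qquad \frac{K}{2^b} \tag{2}$$

and, for each multiplication,

$$\frac{2^aM}{\langle K,y\rangle},\qquad \frac{2^a\langle K,y\rangle}{M},\qquad \frac{2^a\langle M,x\rangle}{\langle K,z\rangle},\qquad \frac{2^a\langle K,z\rangle}{\langle M,x\rangle}. \tag{3}$$

Let $m$ be the least of all these ratios. We claim that $m$ is bounded on $S$ just if $W_e$ is finite.

Suppose that $m\ge1$ at some point of $S$. Then $s!\le2^{s^2}\le2^a$. Taking logarithms to base 2 in (1) and (3) gives

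$$|\log M-y\log K|\le2a \qquad\text{and}\qquad |x\log M-z\log K|\le 2a.$$

Therefore

$$|xy-z|\log K\;\le\;2a(x+1)\;\le\;4as\;<\;b\;\le\;\log K,$$

and so $xy=z$. The point solves the system. Thus $x_0\in W_e$, while $m\le x_0+1$.

Conversely, take any solution and a positive bound $s$ for it. Putting $M=K^y$ makes each ratio in (3) at least $2^a/s!$, by (1). Choosing $a$, then $b$, then $K$ large enough gives $m=x_0+1$. This proves the claim.

*Clearing denominators.* Write the ratios as $G_1/F_1,\ldots,G_r/F_r$ and put

$$f\equiv\prod_jG_j,\qquad g\equiv\sum_jF_j\prod_{i\ne j}G_i.$$

Since $g/f=\sum_jF_j/G_j$, we have $m/r\le f/g\le m$. So $f/g$ is bounded on $S$ just if $W_e$ is finite.

Both $f$ and $g$ are sums of products. Each factor is a positive constant, or has the form $\binom{i+j}{i}$ or $2^i$, where the arguments $i,j$ are affine expressions that are non-negative on $S$. No constant factor occurs in $f$. Replace each argument of each occurrence of a factor by a fresh unknown, and add its defining equation to $S$. Let $d$ be the number of unknowns.

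Distinct factors now involve disjoint unknowns. A product is therefore counted by the $\otimes$-product of expressions from §3.1, using $1\oplus\cdots\oplus1$ for a constant and $\mathtt{List}\;Z_i$ for each unknown that it does not mention. Hence $f$ and $g$ are counted by list expressions, as functions on all of $\mathbb N^d$. Moreover $f(n)\le2^{|n|}$, where $|n|=\sum_in_i$.

*Removing the restriction to $S$.* Apply (P2) to the complement of $S$, which is non-empty. Write $Z^v$ for the product containing $v_i$ copies of each $Z_i$. The characteristic function of each part is counted by

$$Z^c\otimes\mathtt{List}(Z^{v_1})\otimes\cdots\otimes\mathtt{List}(Z^{v_r}).$$

Add these expressions and replace every $Z_i$ by $Z_i\oplus Z_i$. The result counts a function $h$ that is $0$ on $S$ and $2^{|n|}$ elsewhere.

Put $p\equiv f$ and $u\equiv g+h$. Then $p\le u$ outside $S$, while $u=g$ on $S$. Thus $p=O(u)$ just if $W_e$ is finite. □

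# 4 Closed types that can be counted

A homeomorphism need not respect shapes or weights. For instance, $\mathtt{Bits}\otimes\mathtt{Bits}\cong\mathtt{Bits}\cong\mathtt{Bits}\oplus\mathtt{Bits}$. We need closed types whose multiplicities in sums and products are visible in the topology. Each will contain one distinguished point, recognized by how badly local compactness fails there.

## 4.1 The rank of a point

The *residue* of a metrizable space $X$ is the closed set of points that have no compact neighbourhood. Put $X^{(0)}=X$, let $X^{(\xi+1)}$ be the residue of $X^{(\xi)}$, and take intersections at limit ordinals.

The *rank* $\rho(x)$ is the ordinal $\xi$ such that $x\in X^{(\xi)}\setminus X^{(\xi+1)}$, or $\infty$ if there is none. Call $x$ *solitary* if it has an ordinal rank $\xi$ and is isolated in $X^{(\xi)}$. Homeomorphisms preserve both notions. Both may be computed in any open subspace containing the point.

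Write $\xi\mathbin\#\eta$ for the natural sum of ordinals, which adds the coefficients of their Cantor normal forms. Let it be $\infty$ if either argument is.

**Lemma 2** In $X\times Y$ we have $\rho(x,y)=\rho(x)\mathbin\#\rho(y)$. The point $(x,y)$ is solitary just if both $x$ and $y$ are.

**Proof** Let $D_\zeta$ be the set of pairs such that $\rho(x)\mathbin\#\rho(y)\ge\zeta$. We prove $(X\times Y)^{(\zeta)}=D_\zeta$ by induction. Zero and limits are trivial, so we must compute the residue of $D_\zeta$. Take $(x,y)\in D_\zeta$, with ranks $\xi$ and $\eta$.

- Suppose $\xi\mathbin\#\eta=\zeta$. Nearby, the two ranks are at most $\xi$ and $\eta$. The natural sum is strictly monotonic, so $D_\zeta$ coincides there with $X^{(\xi)}\times Y^{(\eta)}$. Thus $(x,y)$ has a compact neighbourhood in $D_\zeta$. It is isolated in $D_\zeta$ just if $x$ and $y$ are solitary.
- Suppose $\xi\mathbin\#\eta>\zeta$. For ordinals, $\xi\mathbin\#\eta$ is the least ordinal exceeding every sum obtained by decreasing one argument. So, up to symmetry, there is an ordinal $\xi'<\xi$ with $\xi'\mathbin\#\eta\ge\zeta$. This also holds if a rank is $\infty$. Now $X^{(\xi')}\times\{y\}$ is a closed subset of $D_\zeta$ in which $(x,y)$ has no compact neighbourhood. Hence it has none in $D_\zeta$.

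The residue of $D_\zeta$ is therefore $D_{\zeta+1}$. The first case proves the claim about solitary points. □

## 4.2 A sequence of independent types

Put $E\equiv\mathtt{Nat}\otimes\mathtt{Bits}$. This space is locally compact but not compact, and has no isolated points. Define

$$B_0\equiv\mathtt{TList}\;1\;E,\qquad B_{i+1}\equiv\mathtt{TList}\;1\;(E\otimes\mathtt{List}\;B_i).$$

Each $B_i$ contains exactly one list that never terminates. Call it $s_i$.

**Lemma 3** The only solitary point of $B_i$ is $s_i$. Its rank is $\omega^i$, and all other points have smaller ranks.

**Proof** Each $B_i$ has the form $\mathtt{TList}\;1\;A$, where $A$ has a factor $E$. It consists of $s_i$ and a sequence of clopen copies of $A$ that converges to $s_i$. By Lemma 2, $A$ has no solitary points, and every non-empty $A^{(\xi)}$ has a factor $E$ and so is not compact.

If $A^{(\xi)}$ is non-empty, then each neighbourhood of $s_i$ in $B_i^{(\xi)}$ contains a closed copy of it. In this case $s_i$ survives to the next residue. At the first $\xi$ such that $A^{(\xi)}$ is empty, we therefore have $B_i^{(\xi)}=\{s_i\}$.

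For $B_0$ this $\xi$ is $1$. For $B_{i+1}$, induction and Lemma 2 show that the greatest rank among lists of length $k$ over $B_i$ is $\omega^i\cdot k$. So $\xi=\omega^{i+1}$. □

By the two lemmas, $B_0^m\times B_1^{n_1}\times\cdots\times B_d^{n_d}$ has exactly one solitary point. Its rank is

$$\omega^d\cdot n_d+\cdots+\omega\cdot n_1+m, \tag{4}$$

which determines all the exponents.

# 5 The undecidability of isomorphism

Let $P$ and $U$ be list expressions that count $p$ and $u$. Substitute $B_i$ for $Z_i$ in both, for $1\le i\le d$, and write $B$ for $B_0$. Define

$$\begin{aligned}
\sigma&\equiv\mathtt{TList}\;B\;\bigl(P\oplus(\mathtt{List}\;B\otimes U)\bigr),\\
\tau&\equiv(\mathtt{List}\;B\otimes P)\;\oplus\;\mathtt{TList}\;B\;(\mathtt{List}\;B\otimes U).
\end{aligned}$$

There is an obvious bijection, which sends the lists that terminate in $P$ to the first summand. It is not continuous, for it must foresee how a long list will end. We shall see that a continuous one exists just if $p=O(u)$.

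## 5.1 Cells

Apart from the infinite lists over $B$, each type is a disjoint union of open *cells*. A cell is obtained by fixing everything about a value except its entries from $B_0,\ldots,B_d$. It has *weight* $(m,n)$ if it is thereby a copy of $B_0^m\times B_1^{n_1}\times\cdots\times B_d^{n_d}$. Its *depth* is the length of the outer lazy list. Cells in the first summand of $\tau$ have depth $-1$.

When a value ends in $U$, its $m$ entries from $B$ are divided between the outer lazy list and the inner finite list. The cells of weight $(m,n)$ are therefore as follows.

- The type $\sigma$ has $u(n)$ cells of each depth $0,\ldots,m$, and $p(n)$ further cells of depth $m$.
- The type $\tau$ has $u(n)$ cells of each depth $0,\ldots,m$, and $p(n)$ further cells of depth $-1$.

## 5.2 An isomorphism by corecursion

The obvious bijection moves a few cells a long way. We can instead move every cell a short way.

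**Lemma 4** If $p=O(u)$, then $\sigma$ and $\tau$ are computably isomorphic, and $L$-isomorphic for every total language $L$.

**Proof** Suppose $p\le l\,u$. For each weight $(m,n)$, list the cells of each type in order of depth, breaking ties lexicographically. The two lists have the same length, so match them in order.

If $u(n)=0$ then both lists are empty. Otherwise the cells in position $i$, counting from zero, have depths

$$\min\Bigl(m,\Bigl\lfloor\frac{i}{u(n)}\Bigr\rfloor\Bigr)\ \text{ in }\sigma,\qquad \max\Bigl(-1,\Bigl\lfloor\frac{i-p(n)}{u(n)}\Bigr\rfloor\Bigr)\ \text{ in }\tau.$$

These are the results of clamping the two integer parts to the interval $[-1,m]$. Passing from $\sigma$ to $\tau$ therefore lowers the depth by between $0$ and $l$.

Let $\phi:\sigma\to\tau$ send each infinite list to the same list in the second summand. Let it send each cell to its match, keeping the entries from each $B_i$ in their left-to-right order. This is a bijection.

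Once the outer list of $x$ has been seen to end, $\phi\,x$ is a primitive recursive rearrangement of finitely many entries. It can be obtained by structural recursion, without inspecting those entries.

Now take an arbitrary $x$. If its outer list has more than $l$ entries then $\phi\,x$ lies in the second summand. Otherwise $\phi\,x$ is known outright. To find constructor number $k$ of the output list, counting from zero, inspect the first $k+l+1$ constructors of $x$. There are two cases.

- If the list has ended, compute $\phi\,x$ and read off the constructor.
- If not, then the output has more than $k$ entries, and its entry number $k$ is that of $x$.

This defines $\phi$ by corecursion, with seed $(x,k)$. The inverse is defined in the same way. It needs no lookahead, since it never lowers the depth. □

## 5.3 Recovering the constant

**Lemma 5** If $\sigma\cong\tau$ then $p=O(u)$.

**Proof** In either type the infinite lists form a closed copy of $B^\omega$. No point of $B^\omega$ has a compact neighbourhood, because $B$ is not compact. By induction this copy lies in every residue, so it contains no solitary point. Each cell contains exactly one solitary point, whose rank (4) determines the weight of the cell.

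In a solitary point, every entry from $B$ equals $s_0$. Cells are open and occur at every depth. So the solitary points have exactly one accumulation point, the infinite list $z=[s_0,s_0,\ldots]$.

A homeomorphism $\sigma\to\tau$ must therefore send $z$ to the copy of $z$ in the second summand. That summand is open. By continuity there is an $l$ such that every list beginning with $l$ copies of $s_0$ is sent into it.

Fix $n$ and consider solitary points of weight $(l,n)$. In $\sigma$, exactly $p(n)+u(n)$ of them have an outer list beginning with $l$ copies of $s_0$. The second summand of $\tau$ contains $(l+1)\,u(n)$ of them altogether. Hence $p(n)\le l\,u(n)$. □

## 5.4 The degree of the problem

**Theorem 6** Continuous isomorphism and computable isomorphism of types are $\Sigma^0_2$-hard. For every total language $L$, the $L$-isomorphism problem is $\Sigma^0_2$-complete. All this holds already for the types built from $1$ and `Bits` by $\oplus$, $\otimes$, `List` and `TList`, which are Büchi types.

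**Proof** By Lemmas 4 and 5, each of the three relations holds between $\sigma$ and $\tau$ just if $p=O(u)$. Proposition 1 gives hardness. These types are Büchi because their $\nu$-subexpressions are closed.

For the upper bound, two arbitrary types are $L$-isomorphic just if $L$ contains programs, one in each direction, whose composites are identities. The composites are total. So a composite differs from the identity just if, on some finite part of some value, it produces output that contradicts that part. This condition is recursively enumerable by §2.2. Hence $L$-isomorphism is $\Sigma^0_2$. □

A $\Sigma^0_2$-hard set is not recursively enumerable, and neither is its complement. This limits what HOL, or any sound effective extension of it, can prove.

**Corollary 7** Suppose that a recursively axiomatized theory proves only true statements of the forms $\sigma\cong\tau$ and $\sigma\not\cong\tau$. Then it fails to prove some true statement of each form.

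# 6 Normed types and coinduction

The preceding argument counts points of infinitely many kinds, each occurring finitely often. In a normed Büchi type, points that recur along a cycle can be pumped, and this kind of counting disappears. Isomorphism can then be proved by exhibiting something like a bisimulation.

Throughout §6 and §7, let $\sigma$ and $\tau$ be arbitrary normed Büchi types. A normed type is empty just if it has no finite value, which is decidable. So assume that both are non-empty.

## 6.1 Cylinders

Form the disjoint union of the two graphs, keeping only the states that occur in some finite value. By density, no value is lost. Let $Q$ be the set of remaining states. Each of them has a finite run.

A state is *cyclic* if it lies on a cycle, and *marked* if it is a cyclic $\nu$-binder. Let $F$ be the set of marked states. A branch visits a non-cyclic state at most once. So a run is a value just if each infinite branch visits $F$ infinitely often. Let $\overline X_q$ be the compact space of all runs from $q$, and $X_q$ the subspace of those meeting this condition, which we again call values.

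A *configuration* is a multiset $\alpha\in\mathbb N^Q$. Put

$$X_\alpha\equiv\prod_qX_q^{\alpha(q)},\qquad \overline X_\alpha\equiv\prod_q\overline X_q^{\alpha(q)}.$$

A configuration is cyclic, or marked, if all its states are. It is *leaky* if it is cyclic and contains a state that lies on a cycle of unmarked states.

A *prefix* is a finite initial part of a tuple of runs. Its *frontier* is the configuration of states at its unexpanded nodes; an expanded $1$-node contributes nothing. The tuples extending a prefix form a clopen *cylinder* in $\overline X_\alpha$. We use the same word for its intersection with $X_\alpha$. A cylinder is cyclic, marked or leaky if its frontier is.

A cylinder with frontier $\beta$ is a copy of $\overline X_\beta$, in which values correspond to values. Write $\alpha\to^*\beta$ if $X_\alpha$ has such a cylinder. This relation is the submonoid generated by the pairs $(q,\beta)$ with $q\to^*\beta$. Those $\beta$ are the commutative images of the sentential forms of a context-free grammar. So $\to^*$ is effectively definable, by (P1).

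Since every state has a finite run,

$$\beta\le\alpha\quad\text{implies}\quad\alpha\to^*\beta. \tag{5}$$

By Dickson's lemma, every infinite sequence of configurations has $\beta_i\le\beta_j$ for some $i<j$. Together with (5), this gives the *chain condition*: in any chain $\beta_0\to^*\beta_1\to^*\cdots$, the terms are eventually mutually reachable.

We use two kinds of neighbourhood.

- Given a value and $k\ge1$, cut each branch at its $k$th marked node. By König's lemma this gives a finite prefix. Call its cylinder a *$k$-cylinder*. The $k$-cylinders are marked and partition $X_\alpha$. Any decreasing sequence of $k$-cylinders, for $k=1,2,\ldots$, is a neighbourhood base of exactly one value.
- Every tuple of runs that is not a value lies in a leaky cylinder. Take an infinite branch with finitely many marked nodes, and cut it after the last of them, at a state that recurs. Cut every branch that leaves this path at its first cyclic state off the path.

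A *space* will now mean a finite disjoint sum $V$ of sets $X_\alpha$ with $\alpha$ cyclic, and $\overline V$ is the corresponding compact sum. Expanding the non-cyclic states presents $\sigma$ and $\tau$ as spaces.

## 6.2 Loops

A *loop* of $\alpha$ is a prefix with frontier $\alpha$ in which every root is expanded. It gives an embedding $e$ of $\overline X_\alpha$ onto a cylinder of itself. The frontier nodes of $e^k$ have depth at least $k$. Thus the cylinders $e^k(\overline X_\alpha)$ form a neighbourhood base of one point, the *limit* of the loop.

Every cyclic configuration has a loop: in each component, follow a cycle and complete the side branches by finite runs. If $\alpha$ is marked then the limit of any loop is a value. If $\alpha$ is leaky then we can follow an unmarked cycle, and the limit is not a value.

Fix a loop $e_\alpha$ for each cyclic $\alpha$, choosing the latter kind when $\alpha$ is leaky. The *centre* of a cylinder with frontier $\alpha$ is its copy of the limit of $e_\alpha$.

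**Lemma 8** Let $\alpha$ be marked. If a clopen set $G\subseteq X_\alpha$ contains a cylinder with frontier $\alpha$, then $G\cong X_\alpha$.

**Proof** Composing that cylinder's prefix with $e_\alpha$ gives a loop $e$ such that $e(X_\alpha)\subseteq G$. Put $R=X_\alpha\setminus G$. The sets $e^k(R)$ are clopen. They are disjoint, because $e^k(R)\subseteq e^k(X_\alpha)\setminus e^{k+1}(X_\alpha)$.

Let $\theta$ be $e$ on $\bigcup_{k\ge0}e^k(R)$ and the identity elsewhere. This is a bijection from $X_\alpha$ to $G$. Away from the limit of $e$, both $\theta$ and its inverse are locally the identity or $e^{\pm1}$. They are continuous at the limit because both map $e^{k+1}(X_\alpha)$ into $e^k(X_\alpha)$. □

## 6.3 Colours and profiles

A *colouring* is an equivalence relation $\approx$ on $\mathbb N^F$ that includes mutual reachability. Its classes $[\beta]$ are *colours*.

By the chain condition, the frontiers of the $k$-cylinders around a value $x$ are eventually mutually reachable. Their colour is the *colour of $x$*. Every sufficiently long marked prefix of $x$ lies between two of these prefixes, so its frontier has the same colour.

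It follows that identifying a cylinder with $X_\beta$ preserves the colours of points. Also, the centre of a marked cylinder with frontier $\beta$ has colour $[\beta]$. The set of colours occurring in $X_\alpha$ is therefore

$$\mathtt{col}(\alpha)\equiv\{[\beta]\mid\beta\in\mathbb N^F,\ \alpha\to^*\beta\}.$$

A set $S$ of colours *escapes* from a space $V$ if some closed discrete subset of $V$ has infinitely many points of each colour in $S$. The *profile* of $V$ consists of

- the number of points of each colour, as an element of $\mathbb N\cup\{\infty\}$, and
- the family of sets that escape from $V$.

**Lemma 9** A set $S$ escapes from $V$ just if $S\subseteq\mathtt{col}(\gamma_1)\cup\cdots\cup\mathtt{col}(\gamma_r)$, where the $\gamma_i$ are the frontiers of finitely many leaky cylinders of $V$.

**Proof** In a leaky cylinder with frontier $\gamma$, choose points $y_k\in e_\gamma^k(X_\gamma)$. We can make each desired colour of $\mathtt{col}(\gamma)$ occur infinitely often. This *escaping sequence* converges in $\overline V$ to a point outside $V$. So its range is closed and discrete in $V$, and no point is repeated infinitely often. A finite union of closed discrete sets is closed and discrete. This proves one direction.

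Conversely, let $D$ be closed and discrete. Each value lies in a cylinder containing at most one point of $D$. Every other point of $\overline V$ lies in a leaky cylinder. By compactness, finitely many leaky cylinders contain all but finitely many points of $D$. □

It is not enough to record which single colours escape.

**Example 10** Let $T\equiv\mathtt{TList}\;\mathtt{Conat}\;\mathtt{Nat}$. Then $T\not\cong T\oplus\mathtt{List}\;\mathtt{Conat}$.

**Proof** A finite or terminated list has Cantor–Bendixson rank $k$ just if $k$ of its entries are infinite. In $T$, each finite rank occurs in an infinite closed discrete set, obtained by varying the terminator. But points of unbounded finite rank have unbounded length. Since `Conat` is compact, they accumulate at an infinite list. In $\mathtt{List}\;\mathtt{Conat}$, one closed discrete set contains points of every finite rank. □

## 6.4 Proving isomorphism by coinduction

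Call a colouring *coherent* if $X_\alpha$ and $X_\beta$ have the same profile whenever $\alpha\approx\beta$. Coherent colourings play the part of bisimulations. The next lemma supplies one step of the simulation.

**Lemma 11** Let $V$ and $W$ have the same profile, and let each be partitioned into marked cylinders. Then the partitions have clopen refinements $(V_i)_{i\in I}$ and $(W_i)_{i\in I}$ such that

$$V_i\cong X_{\alpha_i},\qquad W_i\cong X_{\beta_i},\qquad \alpha_i\approx\beta_i$$

for some marked configurations $\alpha_i$ and $\beta_i$.

**Proof** Call the given cylinders *blocks*. The blocks of $V$ and the leaky cylinders together cover $\overline V$. Take a finite subcover, and do the same for $W$. Let $S$ be the union of the sets $\mathtt{col}(\gamma)$ for the leaky cylinders in both subcovers. By Lemma 9 and the equality of profiles, $S$ escapes from both spaces.

*Matching points.* The centres of the blocks of $V$ form a closed discrete set. All but finitely many lie in the chosen leaky cylinders, and so have colours in $S$. Enlarge this set by finitely many escaping sequences that use only colours in $S$, and together use each one infinitely often. Do the same in $W$.

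Each colour in $S$ now occurs countably infinitely often on both sides. Only finitely many chosen points have other colours. Since $V$ and $W$ have equally many points of each colour, we can add finitely many points to make these numbers agree as well. We obtain closed discrete sets $D_V$ and $D_W$, which contain the centres of the blocks, and a colour-preserving bijection between them.

*Forming pieces.* Take in turn each added point $x\in D_V$ that is not the centre of its block. Choose a marked cylinder $C_x$ around it whose frontier has the colour of $x$. Make it small enough to lie within the block, to contain no other point of $D_V$, and to miss the cylinders chosen earlier. If $x$ was added as term $k$ of an escaping sequence, keep $C_x$ within the corresponding cylinder $e_\gamma^k(X_\gamma)$.

The last requirement makes the family of all $C_x$ locally finite in $V$, so its union is clopen. What remains of a block with frontier $\alpha$ is a clopen neighbourhood of its centre. It contains some $e_\alpha^k(X_\alpha)$, and is homeomorphic to $X_\alpha$ by Lemma 8.

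We have partitioned $V$ into one piece for each $x\in D_V$. That piece is homeomorphic to some $X_\alpha$, where $[\alpha]$ is the colour of $x$. Treat $W$ likewise and use the bijection. □

**Proposition 12** Suppose that $V$ and $W$ have the same profile under a coherent colouring. Then $V\cong W$. If the colouring is definable then they are computably isomorphic.

**Proof** We construct successively finer clopen partitions of $V$ and $W$, with compatible matchings of their pieces. At stage $k\ge1$, each piece lies in a $k$-cylinder. Matched pieces come with homeomorphisms to some $X_\alpha$ and $X_\beta$, where $\alpha\approx\beta$. At stage 0, match $V$ with $W$.

Consider a matched pair at stage $k$. The spaces representing it have the same profile, by coherence or, at stage 0, by hypothesis. Transport to them the partitions of $V$ and $W$ into $(k+1)$-cylinders. Refine each transported partition by taking the largest $j$-cylinders, over all $j$, that lie in one of its parts. Apply Lemma 11 and transport the result back. This gives stage $k+1$.

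A decreasing sequence of pieces, one from each stage, lies in a decreasing sequence of $k$-cylinders. These shrink to one value. The pieces are closed and non-empty, so they all contain it. Thus the points of either space correspond exactly to such sequences, and the matchings give a bijection. It is a homeomorphism because the pieces form a base on each side.

Now let the colouring be definable. Represent partitions by enumerations, clopen sets by programs that decide membership, and homeomorphisms by programs in both directions. Every step above is uniformly effective.

- To refine a transported partition, take the largest $j$-cylinders on which the transporting program, run for $j$ steps on the prefix alone, determines the $(k+1)$-cylinder of its output.
- The finite subcovers are found by search, since it is decidable whether finitely many cylinders cover $\overline V$. So are the leaky cylinders witnessing that $S$ escapes. Indeed, inclusion between finite unions of sets $\mathtt{col}(\gamma)$ is decidable by (P1).
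- All added points may be taken to be centres of marked cylinders. For $r$ points of one colour lie in $r$ disjoint marked cylinders whose centres have that colour. Centres are tuples of regular trees, with known colours and decidable equality. So $D_V$ and $D_W$ can be enumerated without repetition. Match the $i$th point of each colour in one with the $i$th point of that colour in the other.
- Given a value $z$, we can find for each escaping sequence a $k$ such that $z\notin e_\gamma^k(X_\gamma)$. This gives a neighbourhood of $z$ that can meet only a known finite set of the added points and their cylinders. Hence we can choose the $C_x$ and decide membership in their union.
- In Lemma 8, a suitable loop is found by running the membership test for $G$ on the centre. To compute $\theta\,x$ to depth $k$, test whether $x\in e^{k+1}(X_\alpha)$. If so, the required output is the prefix of $e^k$. If not, write $x=e^j(y)$ with $j\le k$ and $y\notin e(X_\alpha)$, and test whether $y\in R$. The inverse is similar.

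To compute the final bijection at $x$, find the piece of stage $k$ that contains $x$. Then output the prefix of the $k$-cylinder containing the matched piece. The inverse is symmetric. □

**Example 13** The type $\nu Z.\;1\oplus(Z\otimes\mathtt{List}\;Z)$ of finitely branching lazy trees is computably isomorphic to $\mathtt{LList}\;\mathtt{Nat}$.

**Proof** Use two colours, one for the empty configuration and one for all other marked configurations. They colour the finite and the infinite values respectively. If $\alpha\ne0$ is marked then $X_\alpha$ has a leaky cylinder containing both colours. So both occur infinitely often, and every set of colours escapes. The colouring is coherent, and Proposition 12 applies. □

# 7 A decision procedure

We could search for a definable coherent colouring that proves $\sigma\cong\tau$. To obtain negative answers too, we must be able to recognize the greatest coherent colouring.

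## 7.1 Checking coherence

**Lemma 14** Given a formula defining a colouring, possibly with parameters, we can compute a Presburger formula stating that it is coherent. For a coherent definable colouring, it is decidable whether two spaces have the same profile.

**Proof** *Numbers of points.* Let $\alpha$ be cyclic. Then $X_\alpha$ has zero, one or infinitely many points of a colour $g$. For if it has two, then one of them is not the centre. Its images under the powers of $e_\alpha$ are distinct and have the same colour.

There is at least one such point just if $g\in\mathtt{col}(\alpha)$. Two distinct tuples of runs have a common prefix, after which they choose differently at a sum node. So there are at least two just if, for some configuration $\delta$ and some sum state $q$ whose two edges lead to $r$ and $r'$,

$$\alpha\to^*\delta+q,\qquad g\in\mathtt{col}(\delta+r),\qquad g\in\mathtt{col}(\delta+r').$$

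Representing colours by their members, these conditions are definable. A space is a finite sum, so we can state that two spaces have equally many points of every colour.

In particular we can state this half of coherence. Assume from now on that it holds. Then

$$\alpha\approx\beta\quad\text{implies}\quad\mathtt{col}(\alpha)=\mathtt{col}(\beta). \tag{6}$$

*Escaping sets.* For $v\in(\mathbb N\cup\{\infty\})^F$, let ${\downarrow}v$ be the set of $\beta\in\mathbb N^F$ with $\beta\le v$. We claim that every set escaping from $V$ escapes from $W$ just if the following holds.

> (∗) Whenever $\gamma$ is the frontier of a leaky cylinder of $V$, and $\gamma\to^*\beta$ for all $\beta\in{\downarrow}v$, there is a leaky cylinder of $W$, with frontier $\delta$, such that $[\beta]\in\mathtt{col}(\delta)$ for all $\beta\in{\downarrow}v$.

By (5), the marked configurations reachable from $\gamma$ form a downward closed set. By Dickson's lemma, this is a finite union of sets ${\downarrow}v$. So (∗) implies that each $\mathtt{col}(\gamma)$ is covered by finitely many sets $\mathtt{col}(\delta)$. Lemma 9 then gives one direction.

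Conversely, suppose that $\mathtt{col}(\gamma)$ is so covered, and let $v$ be as in (∗). Take a sequence $\beta_0\le\beta_1\le\cdots$ that is cofinal in ${\downarrow}v$. One set $\mathtt{col}(\delta)$ contains $[\beta_k]$ for infinitely many $k$. For each such $k$, we have $\mathtt{col}(\beta_k)\subseteq\mathtt{col}(\delta)$ by (6). By (5), $\mathtt{col}(\beta_k)$ contains $[\beta]$ for all $\beta\le\beta_k$. This proves (∗).

Code $v$ by a vector and a subset of $F$. Then (∗) is a Presburger formula, uniformly in the configurations that make up $V$ and $W$. This expresses the other half of coherence, and (P1) completes the proof. □

## 7.2 Recognizing the greatest colouring

For marked configurations, write $\alpha\sim\beta$ if $X_\alpha\cong X_\beta$. By Lemma 8, this relation includes mutual reachability. So it is a colouring.

**Lemma 15** The colouring $\sim$ is definable and coherent, and homeomorphic spaces have the same profile under it. A coherent colouring equals $\sim$ just if no colouring obtained by merging two of its colours is coherent.

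**Proof** Since $X_{\alpha+\gamma}=X_\alpha\times X_\gamma$, the relation $\sim$ is a congruence. It is definable by (P3).

Given a value $x$, take a $k$-cylinder $C$ around it beyond which all the frontiers are mutually reachable. Let its frontier be $\beta$. Every clopen neighbourhood of $x$ within $C$ contains a later such cylinder, and hence a cylinder with frontier $\beta$. By Lemma 8 it is homeomorphic to $X_\beta$.

Thus the $\sim$-colour of $x$ records the homeomorphism type of all its sufficiently small clopen neighbourhoods. Homeomorphisms preserve these colours, and therefore preserve profiles. In particular $\sim$ is coherent. By Proposition 12 it includes every coherent colouring, so no two of its colours can be merged coherently.

Now let $\approx$ be coherent and strictly finer than $\sim$. By (6) we may write $\mathtt{col}(g)$ for an $\approx$-colour $g$. Put $h\preceq g$ if $h\in\mathtt{col}(g)$. This is a preorder. Any descending sequence of colours lifts to a chain under $\to^*$, so it is eventually constant by the chain condition. Hence $\preceq$ is a well-founded partial order.

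Call two distinct colours *twins* if they lie in the same $\sim$-class. Choose $h$ minimal among the colours that have a twin. Then choose $g$ minimal among the twins of $h$.

No member of $\mathtt{col}(h)$ other than $h$ has a twin. The spaces belonging to $g$ and $h$ are homeomorphic, so each member of $\mathtt{col}(g)$ is a member of $\mathtt{col}(h)$ or a twin of one. By the choice of $g$, the only twin of $h$ in $\mathtt{col}(g)$ is $g$ itself. Hence, on $\mathtt{col}(g)\cup\mathtt{col}(h)$, the colouring $\sim$ identifies $g$ with $h$ and nothing else.

Merge $g$ with $h$. To see that the result is coherent, there are two cases.

- If $\alpha,\beta\in g\cup h$, then $X_\alpha$ and $X_\beta$ have the same profile under $\sim$. On their points, $\sim$ agrees with the merged colouring.
- If $\alpha\approx\beta$, then the spaces have the same profile under $\approx$, and this determines their merged profile. The numbers of points of colours $g$ and $h$ are added. A set containing the merged colour escapes just if it does so with $g$ or with $h$ in its place. □

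## 7.3 The algorithm

**Theorem 16** Continuous isomorphism of normed Büchi types is decidable. Two such types are continuously isomorphic just if they are computably isomorphic. In particular, both statements hold for the types built from $1$ by $\oplus$, $\otimes$, `List` and `LList`.

**Proof** Enumerate the Presburger formulae for binary relations on $\mathbb N^F$. For each one, test whether it defines a coherent colouring in which no two colours can be merged coherently. A merged colouring is defined by a formula with two configurations as parameters, so Lemma 14 and (P1) make this test effective. By Lemma 15 the search terminates, and the formula found defines $\sim$.

Now test whether $\sigma$ and $\tau$ have the same profile. If they do not, then they are not homeomorphic, by Lemma 15. If they do, then they are computably isomorphic, by Proposition 12.

Finally, the listed types are Büchi because their $\nu$-subexpressions are closed. They are normed because each of the four operators preserves density of the finite values. □

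# 8 Conclusions

Finite and lazy lists may be nested freely over the unit type, with sums and products, and continuous isomorphism remains decidable. Terminated lazy lists may be added too, since they preserve the property of being a non-empty normed Büchi type. Adding the single base type `Bits` then makes the problem $\Sigma^0_2$-hard.

The closest earlier result is Head's [8]. His spaces are compact and fall under Pierce's classification of spaces of finite type [16]. Theorem 16 allows non-compact spaces and unbounded products, which can produce infinitely many colours. Head's decision problem reduces to ours. Given a trimmed deterministic automaton for a non-empty closed set of words, allow it to stop in every state. This gives a compact normed type whose non-isolated points form the original set. Pełczyński [15] showed that an infinite zero-dimensional compact metric space with dense isolated points is determined by its space of non-isolated points.

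The values of a Büchi type are recognized by a deterministic top-down Büchi automaton. So Theorem 6 also shows that homeomorphism is undecidable for the languages of these automata, although continuous reducibility between them is decidable [12].

Chistikov, Kiefer, Murawski and Purser [2] proved that comparison up to a constant factor is undecidable for weighted automata on words. Their proof uses the order of the letters. Proposition 1 needs commuting variables, because products of types commute up to isomorphism. Kuske, Liu and Lohrey [10] earlier applied Hilbert's tenth problem to isomorphism, in their case of automatic structures. The residues of §4 go back to Hausdorff, and Lemma 2 follows the familiar product formula for Cantor–Bendixson ranks.

The decision procedure also borrows several ideas. Lemma 8 is a standard shifting argument. Proposition 12 adapts Vaught's back-and-forth criterion for countable Boolean algebras [17], with escaping sets added to handle the lack of compactness. Searching for a semilinear congruence is a known way to semi-decide bisimilarity of commutative processes [5]. Merging two classes at a time recalls the reductions of finite partial orders due to de Jongh and Troelstra [9].

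Several questions remain. The search in Theorem 16 gives no complexity bound. Normed types that are not Büchi, such as $\mu Z.\;1\oplus\mathtt{LList}\;Z$, are not covered by it. And for continuous isomorphism of arbitrary types, Theorem 6 gives only a lower bound: its exact degree is not determined here.

# References

[1] A. Arnold and D. Niwiński. *Rudiments of μ-Calculus*. North-Holland, 2001.

[2] D. Chistikov, S. Kiefer, A. S. Murawski and D. Purser. The big-O problem. *Logical Methods in Computer Science* 18(1), 2022. arXiv:2007.07694.

[3] R. Di Cosmo. *Isomorphisms of Types*. Birkhäuser, 1995.

[4] S. Eilenberg and M. P. Schützenberger. Rational sets in commutative monoids. *Journal of Algebra* 13:173–191, 1969.

[5] J. Esparza. Petri nets, commutative context-free grammars, and basic parallel processes. *Fundamenta Informaticae* 31:13–25, 1997.

[6] M. Fiore. Isomorphisms of generic recursive polynomial types. In *Principles of Programming Languages*, 2004.

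[7] S. Ginsburg and E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics* 16:285–296, 1966.

[8] T. Head. The topological structure of adherences of regular languages. *Informatique Théorique et Applications* 20(1):31–41, 1986.

[9] D. H. J. de Jongh and A. S. Troelstra. On the connection of partially ordered sets with some pseudo-Boolean algebras. *Indagationes Mathematicae* 28:317–329, 1966.

[10] D. Kuske, J. Liu and M. Lohrey. The isomorphism problem on classes of automatic structures with transitive relations. *Transactions of the AMS* 365:5103–5151, 2013.

[11] Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[12] F. Murlak. The Wadge hierarchy of deterministic tree languages. *Logical Methods in Computer Science* 4(4), 2008. arXiv:0812.1729.

[13] R. J. Parikh. On context-free languages. *Journal of the ACM* 13:570–581, 1966.

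[14] L. C. Paulson. Mechanizing coinduction and corecursion in higher-order logic. *Journal of Logic and Computation* 7(2):175–204, 1997. arXiv:cs/9711105.

[15] A. Pełczyński. A remark on spaces $2^X$ for zero-dimensional $X$. *Bulletin de l'Académie Polonaise des Sciences* 13:85–89, 1965.

[16] R. S. Pierce. *Compact Zero-Dimensional Metric Spaces of Finite Type*. Memoirs of the AMS 130, 1972.

[17] R. S. Pierce. Countable Boolean algebras. In *Handbook of Boolean Algebras*, volume 3. North-Holland, 1989.

[18] L. Santocanale. μ-bicomplete categories and parity games. *Theoretical Informatics and Applications* 36:195–227, 2002. arXiv:1610.06393.

[19] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.
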